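# Conservative Policy Iteration by One Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Kakade and Langford for *conservative policy iteration* rest on a bound for the gain from mixing two policies. The known proofs of this bound estimate how far the state distribution moves. They either follow that distribution through time, or use a perturbation estimate that can lose a factor of the horizon. We show that the exact bound follows by subtracting two Bellman equations and taking a maximum. The argument also gives a two-sided bound, with the range of the advantage in place of twice its largest magnitude. From it we derive the original guarantees, with the original constants: the algorithm (1) improves at each update, (2) stops within $72R^2/\varepsilon^2$ calls to its policy chooser, and (3) returns a policy that is near optimal up to a distribution mismatch.

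## 1 Introduction

Conservative policy iteration [5] replaces a policy $\pi$ by a mixture $(1-\alpha)\pi+\alpha\pi'$, where $\pi'$ is approximately greedy. The candidate $\pi'$ is judged on the states that $\pi$ visits, but the actual gain is earned on the states that the mixture visits. Controlling this discrepancy is the one substantial step in the analysis. It is Theorem 4.1 of [5], and the main guarantee, Theorem 4.4 of [5], is deduced from it.

This paper gives a simpler proof of that step. Up to a common factor, the predicted gain and the actual gain are value functions $u$ and $w$ for the *same* reward. When we subtract their Bellman equations, the reward cancels and leaves

$$w-u=\gamma(1-\alpha)\,P_\pi(w-u)+\gamma\alpha\,(P_{\pi'}w-P_\pi u).$$

The first term contracts by $\gamma(1-\alpha)$. The last bracket is a difference of two averages of the reward, so it is at most the range of the reward. These two observations give the theorem.

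We first review the earlier proofs. We then state and prove all the guarantees of [5]. The arguments for sampling, counting updates and bounding the final policy follow those of Kakade and Langford, and are written out in full. The only result we quote without proof is Hoeffding's inequality.

## 2 Preliminaries

Consider a finite Markov decision process with $n_a$ actions, transition probabilities $P(s';s,a)$, rewards $\mathcal R(s,a)\in[0,R]$, and discount $0\le\gamma<1$. A policy $\pi(a;s)$ determines a transition matrix $P_\pi$ and an expected reward vector $r_\pi$, both linear in $\pi$. Functions of the state are column vectors, distributions are row vectors, and $\|f\|_\infty=\max_s|f(s)|$.

The **averaging matrix** of $\pi$ is

$$M_\pi\equiv(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t=(1-\gamma)(I-\gamma P_\pi)^{-1}.$$

It is a stochastic matrix, and $x=M_\pi f$ is the unique solution of the **Bellman equation**

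$$x=(1-\gamma)f+\gamma P_\pi x. \tag{2.1}$$

We use the normalization of [5]. The **value function** is $V_\pi\equiv M_\pi r_\pi$. For a starting distribution $\mu$, the **performance** is $\eta_\mu(\pi)\equiv\mu V_\pi\in[0,R]$, and the **discounted state distribution** is $d_{\pi,\mu}\equiv\mu M_\pi$. The **state-action value** and the **advantage** are

$$Q_\pi(s,a)\equiv(1-\gamma)\mathcal R(s,a)+\gamma\sum_{s'}P(s';s,a)V_\pi(s'),\qquad A_\pi(s,a)\equiv Q_\pi(s,a)-V_\pi(s).$$

With the current policy $\pi$ understood, write $g_\sigma(s)\equiv\sum_a\sigma(a;s)A_\pi(s,a)\in[-R,R]$ for any policy $\sigma$. The **policy advantage** of $\sigma$ and its best possible value are

$$\mathbb A_{\pi,\mu}(\sigma)\equiv\mu M_\pi g_\sigma,\qquad \mathrm{OPT}(\mathbb A_{\pi,\mu})\equiv\max_\sigma\mathbb A_{\pi,\mu}(\sigma).$$

By definition, $g_\sigma=(1-\gamma)r_\sigma-(I-\gamma P_\sigma)V_\pi$. Thus $g_\pi=0$, and multiplying by $M_\sigma$ gives

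$$M_\sigma g_\sigma=(1-\gamma)(V_\sigma-V_\pi). \tag{2.2}$$

This is the standard matrix derivation of the performance difference identity of [5].

## 3 The Costs of Current Proofs

We ask three questions of a proof of the improvement bound:

(1) Does it give the exact penalty, whose denominator is $1-\gamma(1-\alpha)$?
(2) What must be constructed and estimated along the way?
(3) Does it lead to the guarantees for the algorithm, with their stated constants?

### 3.1 Coupling Methods

The proof in [5] introduces a random count of the actions taken from $\pi'$ before time $t$. It conditions on whether this count is zero, identifies the conditional state distribution, bounds the error at each time by a multiple of $1-(1-\alpha)^t$, and sums over time. This answers question 1, at the cost of a probabilistic construction and an estimate for every $t$. Schulman et al. [9] extend the coupling beyond mixtures. Scherrer's analysis of the algorithm [8] follows the lines of [5].

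The same bookkeeping can be done with matrices, by iterating an entrywise lower bound on the mixture's transitions, as in [3, Lemma 16]. Lobel and Parr [6] obtain the same denominator in the closely related simulation lemma. They observe that the usual Bellman recursion loses it, and they track the overlap of two state distributions through time instead.

### 3.2 Perturbation Methods

The shortest earlier proofs that we know of begin with a separate lemma bounding the $l_1$ distance between two discounted state distributions, and then apply Hölder's inequality or a variant of it [1, 2, 7]. The lemma is proved by a resolvent identity or by induction on time. These arguments cover general pairs of policies, and they suffice for an $O(R^2/\varepsilon^2)$ iteration count.

They do not answer question 1. When $\pi$ and $\pi'$ disagree everywhere, they give $1-\gamma$ in place of $1-\gamma(1-\alpha)$, which at $\alpha=1$ inflates the penalty by $1/(1-\gamma)$. One can also analyze the algorithm as a Frank–Wolfe method [10]. That gives faster rates for other step sizes, but it needs a smoothness estimate as an input.

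Our proof keeps the Bellman recursion that [6] sets aside. The change is to separate the part $(1-\alpha)P_\pi$ shared by the two transition matrices *before* taking norms. Splitting off a shared part is a classical idea going back to Doeblin, and it underlies the coupling proofs too. Applied to the Bellman equation, it is needed only once. No conditioning, induction on time, or lemma on distances between distributions remains.

## 4 The Guarantees

For policies $\pi,\pi'$ and $\alpha\in[0,1]$, the conservative update is

$$\pi_\alpha\equiv(1-\alpha)\pi+\alpha\pi'. \tag{4.1}$$

Subsection 4.1 treats one update, and subsection 4.2 treats the whole algorithm. The statements in this section are numbered like their counterparts in [5].

### 4.1 One Update

**Theorem 4.1.** *Let $g=g_{\pi'}$, $\mathbb A=\mathbb A_{\pi,\mu}(\pi')$ and $\omega=\max_s g(s)-\min_s g(s)$. For every $\mu$ and every $\alpha\in[0,1]$,*

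$$\left|\eta_\mu(\pi_\alpha)-\eta_\mu(\pi)-\frac{\alpha\mathbb A}{1-\gamma}\right|\le\frac{\alpha}{1-\gamma}\cdot\frac{\alpha\gamma\omega}{1-\gamma(1-\alpha)}.$$

*In particular, since $\omega\le2\|g\|_\infty$,*

$$\eta_\mu(\pi_\alpha)-\eta_\mu(\pi)\ge\frac{\alpha}{1-\gamma}\left(\mathbb A-\frac{2\alpha\gamma\|g\|_\infty}{1-\gamma(1-\alpha)}\right). \tag{4.2}$$

The appendix contains the proof. Inequality 4.2 is exactly the bound of [5]. Measuring the advantage by its range is an idea of Pirotta et al. [7].

Any nonnegative lower bound on $\mathbb A$ now gives a safe step.

**Corollary 4.2.** *If $0\le b\le\mathbb A$ and $\alpha=\frac{(1-\gamma)b}{4R}$, then*

$$\eta_\mu(\pi_\alpha)-\eta_\mu(\pi)\ge\frac{b^2}{8R}\left(1+\frac b{5R}\right).$$

*Proof.* Put $x=b/(4R)\le\frac14$, so that $1-\gamma(1-\alpha)=(1-\gamma)(1+\gamma x)$. By inequality 4.2 and $\|g\|_\infty\le R$, the gain is at least

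$$x\left(b-\frac{2R\gamma x}{1+\gamma x}\right)\ge x\left(4Rx-\frac{2Rx}{1+x}\right)=2Rx^2\left(1+\frac x{1+x}\right)\ge\frac{b^2}{8R}\left(1+\frac b{5R}\right).\qquad\square$$

Taking $b=\mathbb A$ and dropping the last factor gives the gain $\mathbb A^2/(8R)$ of [5]. We keep that factor only to pay for the algorithm's final call, which produces no update.

### 4.2 The Whole Algorithm

We turn to question 3. As in [5], the algorithm can restart the process from $\mu$ and can call the following subroutine.

**Definition 4.3.** Given $\pi$ and $\mu$, an **$\varepsilon$-greedy policy chooser** $G_\varepsilon$ outputs some $\pi'$ with $\mathbb A_{\pi,\mu}(\pi')\ge\mathrm{OPT}(\mathbb A_{\pi,\mu})-\varepsilon$.

Fix $\varepsilon>0$ and $0<\delta<1$, and put $N\equiv72R^2/\varepsilon^2$. The algorithm, given in section 5, always makes at least one call. A bound of $N$ calls therefore presupposes $N\ge1$, and we assume this.

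**Theorem 4.4.** *Except on an event of probability at most $\delta$, all of the following hold for conservative policy iteration: i) every update increases $\eta_\mu$, ii) it stops after at most $72R^2/\varepsilon^2$ calls to $G_\varepsilon$, and iii) its output $\pi$ satisfies $\mathrm{OPT}(\mathbb A_{\pi,\mu})<2\varepsilon$.*

This proof is also in the appendix.

Conclusion iii) controls performance from any starting distribution $D$. For distributions $p$ and $q$, let $\|p/q\|_\infty$ be the least $C$ with $p\le Cq$ entrywise, or $\infty$ if there is none.

**Corollary 4.5.** *Let $\pi^*$ be optimal. When the conclusions of theorem 4.4 hold, the output $\pi$ satisfies*

$$\eta_D(\pi^*)-\eta_D(\pi)\le\frac{2\varepsilon}{1-\gamma}\left\|\frac{d_{\pi^*,D}}{d_{\pi,\mu}}\right\|_\infty\le\frac{2\varepsilon}{(1-\gamma)^2}\left\|\frac{d_{\pi^*,D}}{\mu}\right\|_\infty.$$

This is theorem 6.1 below, applied with $2\varepsilon$ in place of $\varepsilon$.

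## 5 The Algorithm and Its Samples

Starting from any policy $\pi$, the algorithm of [5] repeats the following round:

(1) Set $\pi'=G_\varepsilon(\pi,\mu)$.
(2) Estimate $\mathbb A=\mathbb A_{\pi,\mu}(\pi')$ by the mean $\hat{\mathbb A}$ of $k=\lceil n_a^2N\ln(2N/\delta)\rceil$ fresh independent samples.
(3) If $\hat{\mathbb A}<2\varepsilon/3$, output $\pi$ and stop.
(4) Otherwise put $b=\hat{\mathbb A}-\varepsilon/3$ and replace $\pi$ by $\pi_\alpha$, with $\alpha=\min\{1,\frac{(1-\gamma)b}{4R}\}$.

The cap at $1$ only keeps the update defined when an estimate fails. For fixed $n_a$, the number $k$ is the $O(\frac{R^2}{\varepsilon^2}\log\frac{R^2}{\delta\varepsilon^2})$ of [5].

Each sample uses one restart. Choose an integer $H\ge1$ with $2\gamma^HR\le\varepsilon/6$, and draw $\tau\ge0$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. If $\tau\ge H$, the sample is $0$. Otherwise follow $\pi$ from $\mu$ for $\tau$ steps to reach a state $s$, take a uniformly random action $a$, and continue with $\pi$. Let $\hat Q$ be the normalized discounted sum of the first $H$ rewards from $(s,a)$. The sample is

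$$n_a\big(\pi'(a;s)-\pi(a;s)\big)\hat Q\in[-n_aR,\,n_aR].$$

Without the two cutoffs at $H$, the state $s$ would have law $d_{\pi,\mu}$ and the sample would have conditional mean $g_{\pi'}(s)$, so its mean would be $\mathbb A$. The cutoff on $\tau$ acts with probability $\gamma^H$, and $|g_{\pi'}|\le R$. The cutoff on rewards lowers each $Q_\pi(s,a)$ by an amount in $[0,\gamma^HR]$. Each cutoff therefore moves the mean by at most $\gamma^HR$, and the bias is at most $\varepsilon/6$.

Hoeffding's inequality [4] states that the mean of $k$ independent variables in $[-B,B]$ differs from its expectation by more than $t$ with probability at most $2e^{-kt^2/(2B^2)}$. Take $B=n_aR$ and $t=\varepsilon/6$. Conditionally on everything that precedes step (2),

$$\Pr\left(|\hat{\mathbb A}-\mathbb A|>\varepsilon/3\right)\le2e^{-k/(n_a^2N)}\le\delta/N. \tag{5.1}$$

This is the only property of the samples that we use.

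## 6 How Far From Optimal Is the Output?

The following statement contains Theorem 6.2 and Corollary 4.5 of [5]. The proof is their change of measure, in the present notation.

**Theorem 6.1.** *If $\mathrm{OPT}(\mathbb A_{\pi,\mu})<\varepsilon$, then for every policy $\pi^*$ and every distribution $D$,*

$$\eta_D(\pi^*)-\eta_D(\pi)\le\frac{\varepsilon}{1-\gamma}\left\|\frac{d_{\pi^*,D}}{d_{\pi,\mu}}\right\|_\infty\le\frac{\varepsilon}{(1-\gamma)^2}\left\|\frac{d_{\pi^*,D}}{\mu}\right\|_\infty.$$

*Proof.* Let $m(s)=\max_aA_\pi(s,a)$. Then $m\ge g_\sigma$ for every $\sigma$, with equality for a greedy $\sigma$. Hence $m\ge g_\pi=0$ and $d_{\pi,\mu}m=\mathrm{OPT}(\mathbb A_{\pi,\mu})$. Whenever $d_{\pi^*,D}\le Cd_{\pi,\mu}$, equation 2.2 gives

$$(1-\gamma)\big(\eta_D(\pi^*)-\eta_D(\pi)\big)=d_{\pi^*,D}\,g_{\pi^*}\le d_{\pi^*,D}\,m\le C\,d_{\pi,\mu}m\le C\varepsilon.$$

This proves the first inequality. For the second, the $t=0$ term of $M_\pi$ shows that $d_{\pi,\mu}\ge(1-\gamma)\mu$. $\square$

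## 7 Discussion

We close with two further uses of the subtraction. Neither is needed for the results above.

### 7.1 Is anything lost?

Kakade and Langford remark, without giving the example, that their bound is attained on two states. The identity in the introduction makes this easy to check, on an example of the same shape as that of [6].

Let $\pi$ always take an action that stays put and earns $R/2$. Let $\pi'$ always take an action that moves to state 2, earning $R$ from state 1 and $0$ from state 2. Then $g=(c,-c)$ with $c=(1-\gamma)R/2$. The vectors $u=M_\pi g$ and $w=M_{\pi_\alpha}g$ satisfy $u(1)=c$ and $w(2)=-c$, so

$$(w-u)(1)=\gamma(1-\alpha)(w-u)(1)-2\gamma\alpha c.$$

With $\mu$ concentrated on state 1, inequality 4.2 is therefore an equality for all $\alpha$ and $\gamma$.

### 7.2 What about updates that are not mixtures?

Suppose $\sigma$ is within total variation distance $\alpha\in(0,1)$ of $\pi$ at every state. Let $\nu$ be $\min(\pi,\sigma)$, normalized at each state. Then $\pi=(1-\alpha)\nu+\alpha\rho$ and $\sigma=(1-\alpha)\nu+\alpha\rho'$ for some policies $\rho,\rho'$. For $u=M_\pi g_\sigma$ and $w=M_\sigma g_\sigma$, subtraction gives

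$$w-u=\gamma(1-\alpha)P_\nu(w-u)+\gamma\alpha(P_{\rho'}w-P_\rho u).$$

Since $g_\sigma=\alpha(g_{\rho'}-g_\rho)$, the range of $g_\sigma$ is at most $4\alpha\max_{s,a}|A_\pi(s,a)|$. Taking norms and using equation 2.2,

$$\eta_\mu(\sigma)-\eta_\mu(\pi)\ge\frac{\mathbb A_{\pi,\mu}(\sigma)}{1-\gamma}-\frac{4\gamma\alpha^2\max_{s,a}|A_\pi(s,a)|}{(1-\gamma)(1-\gamma(1-\alpha))}.$$

This implies the trust region bound of [9, Theorem 1], in which the last denominator is $(1-\gamma)^2$.

## 8 Appendix: Proofs

For theorem 4.1, we treat $g$ as a reward and compare its values under the old and new policies.

*Proof of theorem 4.1.* Let $u=M_\pi g$ and $w=M_{\pi_\alpha}g$. Then $\mu u=\mathbb A$. Since $g_{\pi_\alpha}=(1-\alpha)g_\pi+\alpha g=\alpha g$, equation 2.2 gives $\eta_\mu(\pi_\alpha)-\eta_\mu(\pi)=\frac{\alpha}{1-\gamma}\mu w$.

Subtract the Bellman equations 2.1 for $w$ and $u$, using $P_{\pi_\alpha}=(1-\alpha)P_\pi+\alpha P_{\pi'}$:

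$$w-u=\gamma(1-\alpha)P_\pi(w-u)+\gamma\alpha(P_{\pi'}w-P_\pi u).$$

Every entry of $P_{\pi'}w$ and of $P_\pi u$ is an average of entries of $g$, so any two of them differ by at most $\omega$. Therefore

$$\|w-u\|_\infty\le\gamma(1-\alpha)\|w-u\|_\infty+\gamma\alpha\omega.$$

Hence $|\mu w-\mathbb A|\le\|w-u\|_\infty\le\frac{\gamma\alpha\omega}{1-\gamma(1-\alpha)}$. Multiply by $\frac{\alpha}{1-\gamma}$. $\square$

For theorem 4.4, each update gains a fixed amount, and there is at most $R$ to gain.

*Proof of theorem 4.4.* By inequality 5.1 and a union bound, with probability at least $1-\delta$ every estimate made in the first $\lfloor N\rfloor$ rounds satisfies $|\hat{\mathbb A}-\mathbb A|\le\varepsilon/3$. Assume this event.

If one of these rounds makes an update, then $\varepsilon/3\le b\le\mathbb A\le R$, so the cap on $\alpha$ is inactive. Also $N\ge8R^2/b^2$, and so $N-1\ge7R^2/b^2\ge5R/b$. By corollary 4.2, the update raises $\eta_\mu$ by at least

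$$\frac RN\left(1+\frac1{N-1}\right)=\frac R{N-1}.$$

Since $\eta_\mu\in[0,R]$ and $\lfloor N\rfloor>N-1$, these rounds cannot all make updates, so one of them stops the algorithm. This proves i) and ii).

In the round that stops, $\mathbb A\le\hat{\mathbb A}+\varepsilon/3<\varepsilon$. Definition 4.3 then gives $\mathrm{OPT}(\mathbb A_{\pi,\mu})\le\mathbb A+\varepsilon<2\varepsilon$, which is iii). $\square$
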